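\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Adaptive Combiners for Decoupled Diffusion in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decoupled Adapt-then-Combine (D-ATC) diffusion, each node runs its own adaptive filter and mixes the result with the estimates of its neighbors. The scheme was designed for adaptive combiners, but its known steady-state formula is an approximation for static ones. In this paper, we first obtain the exact formula for all stable step sizes. We then show that, when the parameter follows a random walk with increment power $\eps^2$, the least mean-square deviation over all static combiners is $\eps/\sqrt J+O(\eps^2)$, where $J$ is explicit and does not depend on the topology. Our main result gives the steady-state error of a family of adaptive combiners, almost surely and without neglecting their dependence on the data. Descending the local mean-square error can miss the optimum by an arbitrarily large factor. Delaying one signal in the same update removes this loss exponentially fast in the delay, with no extra communication and no knowledge of the drift or noise powers. For white Gaussian data and small local step sizes, every node then approaches the centralized Kalman filter.
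\end{abstract}

\begin{IEEEkeywords}
Adaptive networks, diffusion networks, adaptive combiners, tracking, mean-square performance.
\end{IEEEkeywords}

\section{Introduction}

Diffusion networks estimate a common parameter vector by alternating local adaptation with the exchange of estimates among neighbors \cite{Lopes2008,Sayed2012}. Their accuracy depends strongly on the combination weights. For standard Adapt-then-Combine (ATC) diffusion with small step sizes, suitable weights reproduce the performance of a centralized stochastic-gradient filter \cite{Zhao2012,Chen2015}, and there are rules to adjust the weights online \cite{Takahashi2010,Zhao2012}.

The problem is harder in \emph{heterogeneous} networks, whose nodes use different step sizes or learning rules. For them, Fernandez-Bes, Arenas-Garc\'ia, Silva and Azpicueta-Ruiz \cite{FB} studied the decoupled ATC (D-ATC) scheme, in which the local filters receive no feedback and the combiners are adapted to the local mean-square error (MSE). Their analysis gives sufficient conditions for mean stability and an approximation of the steady-state mean-square deviation (MSD) for small step sizes. It assumes static combiners, and the adaptive ones are evaluated by simulation.

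Later guarantees for adaptive combiners are of the universality type. Jin \emph{et al.} \cite{Jin2020} show, under simplifying approximations, that an affine combination of diffusion strategies performs at least as well as its best component. The closest work is that of Lopes, Nascimento and Chamon \cite{Lopes2023}. They construct a decoupled protocol in which every node does at least as well as the best stand-alone node, and they give approximate models of its mean-square behavior. With fixed step sizes, these benchmarks stay bounded away from zero however slowly the parameter moves. It remains to find the smallest error that the combiners can deliver, and a local rule that reaches it.

We solve both problems to first order in the speed of the drift, for temporally independent regressors. Let $\eps^2$ be the power of the increments of the parameter. We improve on the analysis of \cite{FB} as follows.
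\begin{enumerate}
\item For static combiners, we give a necessary and sufficient stability condition and the exact steady-state MSD, for every $\eps$ and all stable step sizes (Theorem~\ref{th:exact}).
\item We prove that the least MSD at any node is $\eps/\sqrt J+O(\eps^2)$ for an explicit $J$. The lower bound also holds for a fusion center that weights all present and past local estimates (Theorem~\ref{th:opt}).
\item We introduce a gradient rule for the combiners with a delay $L$, and prove that its time-averaged error at every node is $\eps/\sqrt{J_L}+O(\eps^2)$ for an explicit $J_L$ that tends to $J$ exponentially in $L$ (Theorem~\ref{th:main}, our main result). The error thus falls below the benchmarks above by a factor of order $1/\eps$.
\item We show that the MSE criterion, which corresponds to $L=0$, can make $J/J_L$ arbitrarily large. We also bound the distance from the optimum to the centralized Kalman filter.
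\end{enumerate}

Several ideas come from earlier work. The gain obtained by smoothing iterates is that of Polyak--Ruppert averaging \cite{Polyak1992}. Adaptation of the tracking gain of a single filter is treated in \cite{BMP,Kushner1995}, and we use the Poisson-equation method of \cite{BMP}. In social learning with white private signals, individually optimal weights are known to be collectively inefficient \cite{Frongillo2011,Dasaratha}. The case $L=0$ of our formula quantifies this effect for adaptive filters on general graphs.

Section~\ref{sec:datc} recalls D-ATC, and Section~\ref{sec:static} analyzes it with static combiners. Section~\ref{sec:adaptive} presents the adaptive rule and the main theorem. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}
All variables are real and vectors are columns. We write $\one$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean or operator norm. For a random vector, $\|X\|_s=(\E\|X\|^s)^{1/s}$. The data up to time $n$ generate the $\sigma$-field $\mathcal F_n$. Constants written $K$ or hidden in $O(\cdot)$ may depend on the network, the filters, the data distributions and the design parameters. They do not depend on $\eps$ or on the values taken by the self-weights $\theta_k$.

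\section{Decoupled Diffusion in Heterogeneous Networks}
\label{sec:datc}

Node $k\in\{1,\dots,N\}$ observes a regressor $u_k(n)\in\mathbb R^M$ and a scalar $d_k(n)$, with
\[
d_k(n)=u_k^T(n)w_o(n)+v_k(n),\qquad w_o(n)=w_o(n-1)+q(n).
\]
It receives estimates from a set $\bar{\mathcal N}_k$ of other nodes. The D-ATC scheme \cite{FB} is
\begin{align}
\psi_k(n)&=\psi_k(n-1)+g_k(n)\,[d_k(n)-u_k^T(n)\psi_k(n-1)],\label{eq:adapt}\\
w_k(n)&=\theta_k\psi_k(n)+\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}w_\ell(n-1),\qquad \theta_k+\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}=1.\label{eq:combine}
\end{align}
The self-weight $\theta_k$ is called $c_{kk}$ in \cite{FB}. The gain $g_k(n)$ is any fixed function of $u_k(n)$, and this function may differ among nodes. Least-mean-squares (LMS) nodes use $g_k=\mu_ku_k$, and normalized LMS (NLMS) nodes use $g_k=\tilde\mu_ku_k/(\delta+\|u_k\|^2)$. We set $[C]_{k\ell}=c_{\ell k}$ for $\ell\in\bar{\mathcal N}_k$, with zeros elsewhere.

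It will turn out that one free weight per node suffices, a form also used in \cite{Lopes2008,Lopes2023}. Fix a row-stochastic matrix $A$ whose $k$th row $[A]_{k\ell}=a_{\ell k}$ is supported on $\bar{\mathcal N}_k$, for example the uniform one. Taking $c_{\ell k}=(1-\theta_k)a_{\ell k}$ turns \eqref{eq:combine} into
\begin{equation}
w_k(n)=\sum_\ell a_{\ell k}w_\ell(n-1)+\theta_kr_k(n),\qquad
r_k(n)\triangleq\psi_k(n)-\sum_\ell a_{\ell k}w_\ell(n-1).\label{eq:one}
\end{equation}

\section{Theoretical Analysis with Static Combiners}
\label{sec:static}

\subsection{Data model and definitions}

Let $B_k(n)=I-g_k(n)u_k^T(n)$ and $H_k=\E B_k(n)$. Initial conditions are deterministic. We use three assumptions.

\textbf{A1)} We have $q(n)=\eps q_0(n)$ with $\E\|q_0\|^2=1$, so that $Q=\E qq^T$ has trace $\eps^2$. The sequences $q_0,u_1,\dots,u_N,v_1,\dots,v_N$ are mutually independent, and each is i.i.d. The variables $q_0$ and $v_k$ have zero mean, $\sigma_{v,k}^2=\E v_k^2>0$, and $R_k=\E u_ku_k^T$ is positive definite. Each of $q_0,u_k,v_k,g_k,B_k$ has a finite moment of some order greater than two.

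\textbf{A2)} Each stand-alone filter is mean-square stable, i.e., $\rho(\E[B_k\otimes B_k])<1$.

\textbf{A3)} The matrix $A$ is primitive. Its stationary distribution is $\pi$, so $\pi^TA=\pi^T$ and $\pi_k>0$.

Uniform weights satisfy A3 on every strongly connected aperiodic graph. On a periodic graph, it is enough to let one node count itself among its neighbors, since no proof uses $a_{kk}=0$.

The local and combined errors are $p_k(n)=w_o(n)-\psi_k(n)$ and $x_k(n)=w_o(n)-w_k(n)$. They obey
\begin{align}
p_k(n)&=B_k(n)[p_k(n-1)+q(n)]-g_k(n)v_k(n),\label{eq:p}\\
x_k(n)&=\theta_kp_k(n)+\sum_\ell [C]_{k\ell}\,[x_\ell(n-1)+q(n)].\label{eq:x}
\end{align}
We write $\MSD_k=\lim_n\E\|x_k(n)\|^2$. Under A2, define $\Pi_k$ and $\Xi_k$ by
\begin{align}
\Pi_k&=\E[B_k\Pi_kB_k^T]+\sigma_{v,k}^2\E g_kg_k^T+Q,\label{eq:Pi}\\
\Xi_k&=\E[(B_k-H_k)\Pi_k(B_k-H_k)^T]+\sigma_{v,k}^2\E g_kg_k^T.\label{eq:Xi}
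\end{align}
Both matrices are affine in $\eps^2$. A superscript $0$ denotes their value at $\eps=0$.

\subsection{Stability and exact mean-square performance}

We call the network \emph{stable} if, for any two initial conditions and the same data, the difference between the resulting local and combined estimates tends to zero in mean square.

\begin{theorem}\label{th:exact}
Assume A1, with static combiners of any sign. The network is stable if and only if A2 holds and $\rho(C)<1$. In that case,
\begin{equation}
\MSD_k=\sum_{i=0}^\infty\Tr\Big[D_k(i)QD_k^T(i)+\sum_{j=1}^NT_{kj}(i)\,\Xi_j\,T_{kj}^T(i)\Big],\label{eq:exact}
\end{equation}
where
\[
T_{kj}(i)=\theta_j\sum_{t=0}^i[C^t]_{kj}H_j^{i-t},\qquad D_k(i)=[C^{i+1}\one]_k\,I+\sum_jT_{kj}(i)H_j .
\]
\end{theorem}

\begin{proof}
Let $\Phi_k(n)=B_k(n)\cdots B_k(1)$. Since $\E[\Phi_k(n)\otimes\Phi_k(n)]=(\E[B_k\otimes B_k])^n$, A2 is equivalent to $\E\|\Phi_k(n)\|^2\to0$, and the decay is then geometric. It also implies $\rho(H_k)<1$, because $H_k^n=\E\Phi_k(n)$. The difference of two solutions obeys \eqref{eq:p}--\eqref{eq:x} with $q=0$ and $v_k=0$. Hence A2 is necessary, and taking equal local initial conditions shows that $\rho(C)<1$ is necessary. Together, these conditions make the difference decay geometrically. Iterating into the infinite past then gives a stationary solution, which all other solutions approach in mean square.

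For this solution, the second moment of $p_k(n-1)+q(n)$ satisfies \eqref{eq:Pi}. Put
\[
\xi_k(n)=[B_k(n)-H_k][p_k(n-1)+q(n)]-g_k(n)v_k(n).
\]
Given $\mathcal F_{n-1}$ and $q(n)$, the vectors $\xi_1(n),\dots,\xi_N(n)$ are independent and have zero mean. Therefore $q,\xi_1,\dots,\xi_N$ are white and mutually uncorrelated at all lags, and $\xi_k$ has covariance $\Xi_k$. Solving \eqref{eq:p} and \eqref{eq:x} gives
\begin{align}
p_k(n)&=\sum_{i\ge0}H_k^i\,[H_kq(n-i)+\xi_k(n-i)],\label{eq:pMA}\\
x_k(n)&=\sum_{i\ge0}\Big[D_k(i)q(n-i)+\sum_jT_{kj}(i)\xi_j(n-i)\Big],\label{eq:xMA}
\end{align}
and \eqref{eq:exact} follows.
\end{proof}

For nonnegative combiners, $C$ is substochastic. Then $\rho(C)<1$ means that every node either has $\theta_k>0$ or can be reached from such a node along links of positive weight. For $Q=0$, the series in \cite{FB} is \eqref{eq:exact} without the first term of \eqref{eq:Xi}, so it underestimates the MSD.

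\subsection{Optimal tracking performance}

At $\eps=0$, the local error has autocovariance $\gamma_k(t)=\E\,p_k^T(n)p_k(n-t)=\Tr(H_k^{|t|}\Pi_k^0)$. Define
\begin{equation}
S_k=\sum_{t\in\mathbb Z}\gamma_k(t)=\Tr\big[(I-H_k)^{-1}\Xi_k^0(I-H_k)^{-T}\big],\qquad J=\sum_{k=1}^N\frac1{S_k}.\label{eq:S}
\end{equation}
The second expression for $S_k$ follows from \eqref{eq:pMA}. It is positive because A2 excludes $g_k=0$.

For the network \eqref{eq:one} with static $\theta=(\theta_1,\dots,\theta_N)^T$, and for a fixed integer $L\ge0$, let
\begin{gather}
G=\pi^T\theta,\qquad m(\theta)=\frac{\eps^2+\sum_j\pi_j^2S_j\theta_j^2}{2G},\qquad
\kappa_k=\sum_{t\ge0}[A^t]_{kk}\,\gamma_k(t-L),\label{eq:m}\\
F_k(\theta)=\E\,x_k^T(n)r_k(n-L)\quad\text{in steady state}.\nonumber
\end{gather}
The following expansion is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Under A1--A3 there is $\theta_0>0$ such that, for $\eps\le1$ and all nonzero $\theta\in[0,\theta_0]^N$,
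\[
\MSD_k(\theta)=m(\theta)+O(\eps^2+G^2),\qquad F_k(\theta)=m(\theta)-\kappa_k\theta_k+O(\eps^2+G^2).
\]
\end{lemma}

\begin{theorem}\label{th:opt}
Assume A1 and A2. There is a constant $K$ such that, for all small $\eps>0$, every stable D-ATC network with static combiners satisfies
\[
\MSD_k\ge \eps/\sqrt J-K\eps^2\quad\text{for all }k.
\]
The constant and the range of $\eps$ do not depend on the graph or on the combiners. The bound also holds in steady state for any affine combination of the vectors $\psi_j(n-t)$, $t\ge0$, with deterministic scalar weights. Under A3, the choice $\theta_j=\eps/(\pi_jS_j\sqrt J)$ in \eqref{eq:one} gives $\MSD_k=\eps/\sqrt J+O(\eps^2)$ at all nodes simultaneously.
\end{theorem}

\begin{proof}
We construct a random vector that has the same correlation with the error of every local estimate. Let $\lambda=1-\eps\sqrt J$, $Y_j=(I-\lambda H_j)^{-1}$ and $\hat S_j=\Tr(Y_j\Xi_jY_j^T)=S_j+O(\eps)$. Put
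\[
\alpha_j=\frac{\eps/\sqrt J-\Tr(Y_jH_jQ)}{\hat S_j},\qquad
y=\sum_{i\ge0}\lambda^i\Big[q(n-i)+\sum_j\alpha_jY_j\xi_j(n-i)\Big].
\]
Since $w_o(n)-\psi_j(n-t)=\sum_{i=0}^{t-1}q(n-i)+p_j(n-t)$, \eqref{eq:pMA} gives, for all $j$ and $t\ge0$,
\[
\E\,y^T[w_o(n)-\psi_j(n-t)]=(1-\lambda^t)\frac{\eps}{\sqrt J}+\lambda^t\big[\Tr(Y_jH_jQ)+\alpha_j\hat S_j\big]=\frac{\eps}{\sqrt J}.
\]
Hence $\E\,y^Tx=\eps/\sqrt J$ for every $x$ in the mean-square closure of the affine hull of these errors. The stationary $x_k(n)$ belongs to this set, since its weights $\theta_j[C^t]_{kj}$ decay geometrically and add up to one. Moreover,
\[
\E\|y\|^2=\frac{\eps^2+\sum_j\alpha_j^2\hat S_j}{1-\lambda^2}=\frac{\eps}{\sqrt J}+O(\eps^2).
\]
The Cauchy--Schwarz inequality gives the lower bound. For the stated $\theta$ we have $G=\eps\sqrt J$ and $m(\theta)=\eps/\sqrt J$, so Lemma~\ref{lem:exp} gives the last claim.
\end{proof}

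Standard ATC cannot behave in this way with the same filters. If its combiners are static or computed from past data, its error contains the term $-\sum_\ell c_{\ell k}g_\ell(n)v_\ell(n)$, which is uncorrelated with the rest. Its MSD is therefore at least $[\sum_\ell(\sigma_{v,\ell}^2\E\|g_\ell\|^2)^{-1}]^{-1}$ for every $\eps$. D-ATC avoids this floor because estimates circulate through the network for about $1/G$ steps, which averages the local errors in time.

\section{Delayed-Gradient Adaptive Combiners}
\label{sec:adaptive}

\subsection{The update rule}

The optimal weights depend on $\eps$, on $\pi$ and on the statistics of all the nodes. The following rule uses none of these global quantities. Choose a delay $L\ge0$, step sizes $\eta_k>0$ and limits $0<\underline\theta\le\bar\theta\le1$, and let $\vartheta_n=\underline\theta/\ln(n+3)$. At time $n$, node $k$ computes \eqref{eq:adapt}, computes \eqref{eq:one} with weight $\theta_k(n-1)$, and sets
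\begin{align}
z_k(n)&=\check e_k(n)\,u_k^T(n)R_k^{-1}r_k(n-1-L),\qquad \check e_k(n)=d_k(n)-u_k^T(n)w_k(n-1),\label{eq:z}\\
\theta_k(n)&=\Big[\theta_k(n-1)+\frac{\eta_k}{n}z_k(n)\Big]_{\vartheta_n}^{\bar\theta}.\label{eq:rule}
\end{align}
The brackets denote clipping to $[\vartheta_n,\bar\theta]$. We start from $\theta_k(0)\in[\underline\theta,\bar\theta]$, with $r_k(n)=0$ for $n\le0$.

For white regressors, $R_k^{-1}$ is absorbed into $\eta_k$ and the rule needs no statistics at all. With $L=0$, it is then the stochastic-gradient rule for $\E\check e_k^2(n)$, the criterion of \cite{FB}. The factor $R_k^{-1}$ may also be dropped when all the $R_k$ are multiples of one unknown matrix $R$. The change of variables $w\mapsto R^{1/2}w$ shows that our results then hold for the error $x_k^TRx_k$, with $\eps^2=\Tr(RQ)$.

The reason for the delay is as follows. By A1,
\begin{equation}
\E[z_k(n+1)\mid\mathcal F_n]=x_k^T(n)r_k(n-L),\label{eq:cond}
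\end{equation}
so by Lemma~\ref{lem:exp} the mean update direction is close to $m(\theta)-\kappa_k\theta_k$. On the other hand, $-\partial m/\partial\theta_k$ is proportional to $m(\theta)-\pi_kS_k\theta_k$. For $L=0$, the sum defining $\kappa_k$ covers only one side of the autocovariance and weights it by short-time return probabilities. For large $L$, it covers both sides at times when $[A^t]_{kk}$ is close to $\pi_k$, so $\kappa_k$ approaches $\pi_kS_k$.

\subsection{Steady-state performance}

We call $L$ \emph{admissible} if $2\kappa_k>\pi_kS_k$ for all $k$. For such $L$, define
\begin{equation}
\beta_k=\frac{\pi_kS_k}{\kappa_k}\in(0,2),\qquad
J_L=\sum_k\frac{\beta_k(2-\beta_k)}{S_k}=J-\sum_k\frac{(1-\beta_k)^2}{S_k},\qquad
\theta_k^*=\frac{\eps}{\kappa_k\sqrt{J_L}}.\label{eq:JL}
\end{equation}

\begin{theorem}\label{th:main}
Assume A1--A3.

(a) The delay $L=0$ and all sufficiently large delays are admissible, and $J-J_L\to0$ exponentially as $L\to\infty$.

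(b) For each admissible $L$ there is $\bar\theta_0>0$, independent of $\eps$ and equal to $1$ if $L=0$, with the following property. For any $0<\underline\theta\le\bar\theta\le\bar\theta_0$ and any $\eta_k>0$, there are $\eps_0,K>0$ such that, for $0\le\eps\le\eps_0$ and any initial conditions, the rule \eqref{eq:z}--\eqref{eq:rule} satisfies, almost surely and at every node,
\begin{gather}
\limsup_{n\to\infty}|\theta_k(n)-\theta_k^*|\le K\eps^2,\label{eq:main1}\\
\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^n\|w_o(i)-w_k(i)\|^2-\frac{\eps}{\sqrt{J_L}}\Big|\le K\eps^2.\label{eq:main2}
\end{gather}
\end{theorem}

Thus, for any tolerance, a single setting of the rule brings every node within that relative tolerance of the optimum in Theorem~\ref{th:opt}, for all sufficiently slow drifts. In a stationary environment, the time-averaged error tends to zero although the local step sizes are constant.

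\begin{proof}[Proof of (a)]
We have
\[
\kappa_k-\pi_kS_k=\sum_{t\ge0}([A^t]_{kk}-\pi_k)\gamma_k(t-L)-\pi_k\sum_{t<-L}\gamma_k(t).
\]
Both $[A^t]_{kk}-\pi_k$ and $\gamma_k(t)$ decay geometrically, so this difference is exponentially small in $L$. This settles the claims for large $L$.

For $L=0$, note that $\pi_k([A^{|t|}]_{kk}-\pi_k)$ is the autocovariance of the indicator of state $k$ in the stationary Markov chain with transition matrix $A$. A product of two summable autocovariances is again an autocovariance, so its sum is nonnegative. Therefore
\[
0\le\sum_{t\in\mathbb Z}([A^{|t|}]_{kk}-\pi_k)\gamma_k(t)=2\kappa_k-\gamma_k(0)-\pi_kS_k,
\]
and $\gamma_k(0)>0$.
\end{proof}

Part (b) rests on the next inequality, which shows that the mean update points toward $\theta^*$ throughout the allowed range, except very close to $\theta^*$. It is proved in Appendix~\ref{app:drift}. Appendix~\ref{app:avg} transfers it to the random recursion and completes the proof.

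\begin{lemma}\label{lem:drift}
For admissible $L$ there are $\bar\theta_0,\omega,K>0$, with $\bar\theta_0=1$ if $L=0$, such that for all small $\eps\ge0$ and all nonzero $\theta\in[0,\bar\theta_0]^N$,
\[
W(\theta)\triangleq\sum_k\pi_k(\theta_k-\theta_k^*)F_k(\theta)\le-\omega\|\theta-\theta^*\|^2+K\eps^4 .
\]
\end{lemma}

\section{Closed-Form Examples}
\label{sec:examples}

In this section the regressors are zero-mean Gaussian with $R_k=\sigma_{u,k}^2I$ and $M\ge3$, and NLMS uses $\delta=0$. The numerical values are evaluations of the leading terms as $\eps\to0$.

For LMS, with $\bar\mu_k=\mu_k\sigma_{u,k}^2$, we have $H_k=(1-\bar\mu_k)I$ and $\E B_k^2=[1-2\bar\mu_k+(M+2)\bar\mu_k^2]I$. For NLMS, $H_k=(1-\tilde\mu_k/M)I$, $\E B_k^2=[1-\tilde\mu_k(2-\tilde\mu_k)/M]I$ and $\E g_kg_k^T=\tilde\mu_k^2I/[\sigma_{u,k}^2M(M-2)]$. Substitution in \eqref{eq:Pi}, \eqref{eq:Xi} and \eqref{eq:S} yields
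\[
S_k=\chi_k\frac{M\sigma_{v,k}^2}{\sigma_{u,k}^2},\qquad
\chi_k^{\rm LMS}=\frac{2-\bar\mu_k}{2-(M+2)\bar\mu_k},\qquad
\chi_k^{\rm NLMS}=\frac{2M-\tilde\mu_k}{(M-2)(2-\tilde\mu_k)}.
\]

\subsection{Comparison with the centralized Kalman filter}

Let $q$ and $v_k$ be Gaussian, $Q=\eps^2I/M$ and $\Lambda=\sum_k\sigma_{u,k}^2/\sigma_{v,k}^2$. The best causal estimator with access to all the raw data is the Kalman filter. Its conditional error covariance obeys
\[
P_n^{-1}=(P_{n-1}+Q)^{-1}+\sum_ku_k(n)u_k^T(n)/\sigma_{v,k}^2,\qquad P_0=0.
\]
The map $Z\mapsto(Z^{-1}+Q)^{-1}$ is matrix concave and increasing, and inversion is matrix convex. Jensen's inequality thus gives $\E P_n\succeq\varsigma_nI$, where $\varsigma_0=0$ and $\varsigma_n^{-1}=(\varsigma_{n-1}+\eps^2/M)^{-1}+\Lambda$. This is the posterior Cram\'er--Rao bound \cite{Tichavsky1998}. The limit $\varsigma$ solves $\varsigma(\varsigma+\eps^2/M)=\eps^2/(M\Lambda)$. Hence no causal estimator has a steady-state MSD below $\eps\sqrt{M/\Lambda}-\eps^2/2$. In comparison,
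\[
\frac{\eps}{\sqrt{J_L}}\le\sqrt{\frac{J}{J_L}\max_k\chi_k}\;\cdot\eps\sqrt{M/\Lambda}.
\]
For LMS nodes, $\chi_k\to1$ as $\mu_k\to0$. Choosing small step sizes and then a large $L$ therefore brings every node arbitrarily close, in ratio, to the centralized optimum for all sufficiently small $\eps>0$. For the NLMS filters simulated in \cite{FB}, with $M=50$ and $\tilde\mu_k\in\{0.1,1\}$, we have $\max_k\chi_k=2.0625$. The gap to the Kalman filter is then below $1.6$ dB for large $L$.

\subsection{The loss of the MSE criterion}

Consider a complete graph of $N\ge3$ identical nodes with uniform $A$ and $H_k=hI$, $0<h<1$. Then $\gamma_k(t)=\gamma_k(0)h^{|t|}$ and $N[A^t]_{kk}=1+(N-1)(1-N)^{-t}$. For $L=0$,
\[
\beta_k=\frac{1+h}{1+(1-h)(N-1)^2/(N-1+h)}.
\]
The loss factor $\sqrt{J/J_0}=[\beta_k(2-\beta_k)]^{-1/2}$ grows like $(1-h)^{-1/2}$ as the step size decreases with $N$ fixed. It grows like $\sqrt N$ as the network grows with $h$ fixed. For three NLMS nodes with $M=50$ and $\tilde\mu_k=0.1$, the loss is $9.2$ dB. With $L=500$, it is $0.11$ dB.

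The loss is caused by the criterion itself. When all the self-weights are equal, all the $F_k$ coincide. For $L=0$, Lemma~\ref{lem:drift} and continuity show that they vanish at a point within $O(\eps^2)$ of $\theta^*$. By symmetry, $\E\,x_k^T(n)[\psi_k(n)-w_\ell(n-1)]=0$ at that point for every neighbor $\ell$. These are the normal equations of the one-step MSE with respect to \emph{all} the combiners of node $k$. Each node therefore minimizes its own MSE exactly, and yet the network suffers the loss above.

\subsection{Computational cost}

For white regressors, \eqref{eq:z}--\eqref{eq:rule} require two inner products of length $M$ per node and iteration, and a buffer of $L+1$ vectors. Unlike the affine-projection and least-squares rules of \cite{FB}, they solve no linear system. The transmitted data are those of D-ATC.

\section{Conclusions and Future Work}
\label{sec:concl}

We have found the exact steady-state MSD of D-ATC with static combiners, its minimum for slow drifts, and a local adaptive rule that approaches this minimum at every node. The same analysis shows that minimizing the local MSE can be far from optimal in steady state.

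Theorems~\ref{th:opt} and \ref{th:main} are first-order statements for a fixed network and fixed filters, and we have not estimated $\eps_0$, $\bar\theta_0$ or the duration of the transient. Tapped-delay-line regressors, constant step sizes for the combiners, and the finite-window recursions of \cite{FB} are not covered. Matrix-valued combiners, aimed at matching the Kalman filter for anisotropic data, are another natural extension.

\appendices
\section{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}

Note that $\theta_j\le G/\pi_j$. Choose $\rho_0<\rho_1<1$, with $\rho_0$ larger than every $\rho(H_j)$ and than the modulus of every eigenvalue of $A$ other than $1$. The eigenvalue $1$ is simple, with projector $\one\pi^T$. By perturbation of a simple eigenvalue \cite{Kato}, for small $\theta$ the matrix $C=A-\mathrm{diag}(\theta)A$ has a real eigenvalue $\lambda=1-G+O(G^2)$ with projector $\one\pi^T+O(G)$. Its other eigenvalues lie inside the circle of radius $\rho_0$, on which its resolvent is uniformly bounded. Thus, uniformly in $t$,
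\[
[C^t]_{kj}=\lambda^t[\pi_j+O(G)]+O(\rho_0^t).
\]
Take $\theta_0$ so small that $\rho_1\le\lambda\le1-G/2$. Let $b_i=G\lambda^i+\rho_1^i$, so that $\sum_ib_i=O(1)$. Using $\|H_j^t\|=O(\rho_0^t)$ and
\[
\sum_{t=0}^i\lambda^tH_j^{i-t}=(\lambda I-H_j)^{-1}(\lambda^{i+1}I-H_j^{i+1}),
\]
we obtain
\[
T_{kj}(i)=\theta_j\big[\pi_j\lambda^i(I-H_j)^{-1}+O(b_i)\big],\qquad D_k(i)=\lambda^iI+O(b_i).
\]
For $0\le t\le L+1$ we have $\sum_i\lambda^{2i+t}=1/(2G)+O(1)$. Since $\Xi_j=\Xi_j^0+O(\eps^2)$, \eqref{eq:xMA} gives, for all $k$ and $\ell$,
\begin{align}
\E\,x_k^T(n)x_\ell(n-t)&=\eps^2\Big[\frac1{2G}+O(1)\Big]+\sum_j\theta_j^2\Big[\frac{\pi_j^2S_j+O(\eps^2)}{2G}+O(1)\Big]\nonumber\\
&=m(\theta)+O(\eps^2+G^2).\label{eq:xx}
\end{align}
The case $\ell=k$, $t=0$ is the first claim.

For the second claim, write
\begin{equation}
r_k(n)=\sum_\ell a_{\ell k}x_\ell(n-1)+q(n)-p_k(n),\label{eq:r}
\end{equation}
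delay it by $L$, and correlate each term with $x_k(n)$. The first term is covered by \eqref{eq:xx}. The second term and the $q$-part of \eqref{eq:pMA} contribute $O(\eps^2)$, because $D_k(i)$ is bounded. The $\xi_k$-part of $p_k(n-L)$ has correlation
\[
\theta_k\sum_{t\ge0}[C^t]_{kk}\big[\gamma_k(t-L)+O(\eps^2\rho_0^{|t-L|})\big]
\]
with $x_k(n)$. Both $C$ and $A$ are substochastic, so telescoping gives $|[C^t-A^t]_{kk}|\le t\max_j\theta_j$. The last display is therefore $\kappa_k\theta_k+O(\eps^2+G^2)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}

Let $m^*=\eps/\sqrt{J_L}$, $G^*=\pi^T\theta^*$, $\Delta=\|\theta-\theta^*\|$ and $\omega_k=\pi_k(\kappa_k-\pi_kS_k/2)>0$. Let $\omega_0=\min_k\omega_k$. From $\kappa_k\theta_k^*=m^*$ and \eqref{eq:m},
\begin{equation}
\Psi(\theta)\triangleq\sum_k\pi_k(\theta_k-\theta_k^*)[m(\theta)-\kappa_k\theta_k]
=\frac{\eps^2}2-\sum_k\omega_k\theta_k^2+m^*G-G^*m(\theta).\label{eq:Psi}
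\end{equation}
We claim that $\Psi\le-\omega_0\Delta^2$. This is immediate for $\eps=0$. For $\eps>0$, \eqref{eq:JL} gives
\[
2G^*m^*-\sum_k\pi_k^2S_k(\theta_k^*)^2=(m^*)^2J_L=\eps^2,
\]
so $m(\theta^*)=m^*$. Both factors of each term in the definition of $\Psi$ then vanish at $\theta^*$, and so do $\Psi$ and its gradient. The function $m$ is convex on $\{G>0\}$, being the squared norm of an affine map divided by a positive linear function. By \eqref{eq:Psi}, the Hessian of $\Psi$ is at most $-2\omega_0I$, and the claim follows.

Since $G^2=O(\Delta^2+\eps^2)$, Lemma~\ref{lem:exp} gives a constant $K_1$ with
\[
W(\theta)\le-\omega_0\Delta^2+K_1\Delta(\Delta^2+\eps^2).
\]
Choose $\bar\theta_0\le\theta_0$ with $K_1\sqrt N\bar\theta_0\le\omega_0/2$. For small $\eps$ we have $\theta^*\in[0,\bar\theta_0]^N$, so $\Delta\le\sqrt N\bar\theta_0$ and
\[
W(\theta)\le-\frac{\omega_0}2\Delta^2+K_1\eps^2\Delta\le-\frac{\omega_0}4\Delta^2+\frac{K_1^2}{\omega_0}\eps^4 .
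\]

For $L=0$, it remains to treat the compact set $\Omega=\{\theta\in[0,1]^N:\max_k\theta_k\ge\bar\theta_0\}$. Irreducibility of $A$ gives $\rho(C)<1$ on $\Omega$, so the $F_k$ are continuous and bounded there for $\eps\le1$. By \eqref{eq:one},
\[
x_k(n)+\theta_kr_k(n)=\sum_\ell a_{\ell k}x_\ell(n-1)+q(n).
\]
Take mean squares in steady state and sum with weights $\pi_k$. By convexity and $\pi^TA=\pi^T$, the right side is at most $\sum_k\pi_k\MSD_k+\eps^2$. Hence
\[
2\sum_k\pi_k\theta_kF_k(\theta)\le\eps^2-\sum_k\pi_k\theta_k^2\,\E\|r_k(n)\|^2 .
\]
The term $g_k(n)v_k(n)$ is uncorrelated with the rest of $r_k(n)$, so $\E\|r_k\|^2\ge\sigma_{v,k}^2\E\|g_k\|^2>0$. Also, $\sum_k\pi_k\theta_k^*F_k=O(\eps)$ on $\Omega$. For small $\eps$, $W$ is thus below a negative constant on $\Omega$. As $\Delta^2\le N$, the inequality extends to $\Omega$ after decreasing $\omega$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}(b)}
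\label{app:avg}

In this appendix, $\tilde O(\cdot)$ hides powers of $\ln(n+3)$ and constants independent of $n$. We use Chow's theorem \cite[Thm.~2.17]{HallHeyde}: if martingale differences $\zeta_n$ satisfy $\sum_n\E|\zeta_n|^\nu<\infty$ for some $\nu\in[1,2]$, then $\sum_n\zeta_n$ converges almost surely (a.s.).

\emph{Step 1: Moments.} By A2, there is $n_0$ with $\E\|\Phi_k(n_0)\|^2<1$ for all $k$. By dominated convergence, $\E\|\Phi_k(n_0)\|^s<1$ for some $s\in(2,4]$ for which the moments in A1 are finite. Independence makes $\E\|\Phi_k(n)\|^s$ decay geometrically, so \eqref{eq:p} gives $\sup_n\|p_k(n)\|_s<\infty$. Whatever values the combiners take, \eqref{eq:x} gives
\[
\max_k\|x_k(n)\|\le(1-\vartheta_{n-1})\max_k\|x_k(n-1)\|+\|q(n)\|+\max_k\|p_k(n)\|.
\]
Since $\vartheta_n$ decreases, induction bounds the $L^s$ norm of the left side by a constant times $1/\vartheta_n$.

Let $X(n)$ stack $p_k(n)$, $x_k(n)$ and $r_k(n),\dots,r_k(n-L)$ for all $k$, and let $\nu=s/2\in(1,2]$. By \eqref{eq:r}, and by the independence of the data at time $n$ from $\mathcal F_{n-1}$,
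\begin{equation}
\|X(n)\|_s=\tilde O(1),\qquad \|z_k(n)\|_\nu=\tilde O(1).\label{eq:mom}
\end{equation}
The clipping intervals expand with $n$, so $|\theta_k(n+1)-\theta_k(n)|\le\min\{1,\eta_k|z_k(n+1)|/(n+1)\}$. With $\nu'=\nu/(\nu-1)$, it follows that
\begin{equation}
\|\theta(n+1)-\theta(n)\|_{\nu'}=\tilde O(n^{-1/\nu'}).\label{eq:slow}
\end{equation}

\emph{Step 2: Averaging.} Let $f_\theta(X)$ be a quadratic form in $X$ with coefficients affine in $\theta$. Let $\bar f(\theta)$ be its steady-state mean in the network with static weights $\theta$. We show that
\begin{equation}
\sum_n\frac{f_{\theta(n)}(X(n))-\bar f(\theta(n))}{n+1}\quad\text{converges a.s.}\label{eq:avg}
\end{equation}
The state $X(n+1)$ is an affine function of $X(n)$. Its coefficients are affine in $\theta(n)$ and otherwise depend only on the data at time $n+1$. For a polynomial $V$ of degree at most two, we can thus write $\E[V(X(n+1))\mid\mathcal F_n]=(\mathcal P_{\theta(n)}V)(X(n))$, where $\mathcal P_\theta$ is a linear map on such polynomials and depends polynomially on $\theta$. On the finite-dimensional subspace where $V(0)=0$, with norm $\sup_{\|X\|\le1}|V(X)|$, define $\mathcal P_\theta^0V=\mathcal P_\theta V-(\mathcal P_\theta V)(0)$.

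Fix $\theta\in[\vartheta,1]^N$ with $\vartheta>0$. Run two static networks on the same data, one from a state $X$ with $\|X\|\le1$ and one from $0$. The rows of $C$ add up to at most $1-\vartheta$. By A2, each state therefore has $L^2$ norm $O(1/\vartheta)$, and the $L^2$ norms of their difference add up over time to $O(1/\vartheta)$. The value $((\mathcal P_\theta^0)^iV)(X)$ is the expected difference between the values of $V$ at the two states at time $i$. By Cauchy--Schwarz, the series $\sum_i(\mathcal P^0_\theta)^i$ converges, and $\|(I-\mathcal P_\theta^0)^{-1}\|=O(\vartheta^{-2})$.

Put $V_\theta=(I-\mathcal P_\theta^0)^{-1}f_\theta$. On $[\vartheta,1]^N$, it has norm $O(\vartheta^{-2})$ and, by the resolvent identity, Lipschitz constant $O(\vartheta^{-4})$ in $\theta$. For $\vartheta=\vartheta_{n+1}$, both bounds are $\tilde O(1)$. The function $V_\theta-\mathcal P_\theta V_\theta$ differs from $f_\theta$ by a constant and has zero steady-state mean, so it equals $f_\theta-\bar f(\theta)$. With $Z_n=V_{\theta(n)}(X(n))$, the numerator in \eqref{eq:avg} is therefore
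\begin{align*}
(Z_n-Z_{n+1})&+(V_{\theta(n+1)}-V_{\theta(n)})(X(n+1))\\
&+\big\{V_{\theta(n)}(X(n+1))-\E[V_{\theta(n)}(X(n+1))\mid\mathcal F_n]\big\}.
\end{align*}
Divide by $n+1$ and consider the three series.
\begin{itemize}
\item By \eqref{eq:mom}, $\|Z_n\|_\nu=\tilde O(1)$. Hence $\sum_n|Z_n|/n^2$ and $\sum_n|Z_n/n|^\nu$ are finite a.s., and the first series converges by summation by parts.
\item By H\"older's inequality, \eqref{eq:mom} and \eqref{eq:slow}, the terms of the second series have expected absolute value $\tilde O(n^{-1-1/\nu'})$. It converges absolutely a.s.
\item The terms of the third series are martingale differences with $L^\nu$ norm $\tilde O(1/n)$, so Chow's theorem applies.
\end{itemize}
This proves \eqref{eq:avg}.

\emph{Step 3: The combiners.} Let $\eps>0$ be small enough that Lemma~\ref{lem:drift} applies and $\theta_k^*\le\bar\theta$. Put $U(n)=\sum_k\pi_k\eta_k^{-1}[\theta_k(n)-\theta_k^*]^2$. For large $n$ we have $\theta_k^*\ge\vartheta_n$, so clipping does not increase the distance to $\theta_k^*$, and
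\[
U(n+1)\le U(n)+\frac2{n+1}\sum_k\pi_k[\theta_k(n)-\theta_k^*]z_k(n+1)+\sum_k\frac{\pi_k\eta_kz_k^2(n+1)}{(n+1)^2}.
\]
By \eqref{eq:mom}, $\sum_n|z_k(n)/n|^\nu<\infty$ a.s. As $\nu\le2$, the last term is summable a.s. By \eqref{eq:cond} and Chow's theorem, replacing $z_k(n+1)$ by $x_k^T(n)r_k(n-L)$ in the middle term changes it by the terms of an a.s. convergent series. By \eqref{eq:avg}, the same is true of the further replacement by $F_k(\theta(n))$. Lemma~\ref{lem:drift} now gives
\[
U(n+1)\le\Big(1-\frac{\omega'}{n+1}\Big)U(n)+\frac{2K\eps^4}{n+1}+\zeta_n,\qquad \omega'=2\omega\min_k\frac{\eta_k}{\pi_k},
\]
where $\sum_n\zeta_n$ converges a.s. The sequence $U'(n)=U(n)+\sum_{i\ge n}\zeta_i$ satisfies
\[
U'(n+1)\le\Big(1-\frac{\omega'}{n+1}\Big)U'(n)+\frac{2K\eps^4+o(1)}{n+1}.
\]
Since the harmonic series diverges, $\limsup_nU(n)\le2K\eps^4/\omega'$. This is \eqref{eq:main1}.

If $\eps=0$, repeat the argument with $\tau\one$ in place of $\theta^*$, where $0<\tau\le\bar\theta$. The $F_k$ are now bounded, by Lemma~\ref{lem:exp} and by their continuity on $\Omega$. Lemma~\ref{lem:drift} therefore gives $\sum_k\pi_k(\theta_k-\tau)F_k\le-\omega\|\theta-\tau\one\|^2+O(\tau)$. Hence $\limsup_n\|\theta(n)-\tau\one\|^2=O(\tau)$ a.s. Letting $\tau\to0$ along a sequence gives $\theta(n)\to0$.

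\emph{Step 4: The error.} Apply \eqref{eq:avg} to $f=\|x_k\|^2$. By Kronecker's lemma,
\[
\frac1n\sum_{i=1}^n\big[\|x_k(i)\|^2-\MSD_k(\theta(i))\big]\to0\quad\text{a.s.}
\]
For $\eps>0$, Step 3 shows that $\theta(i)$ eventually lies in a ball of radius $O(\eps^2)$ around $\theta^*$. For small $\eps$, both $G$ and $m$ are of exact order $\eps$ on this ball, so $\partial m/\partial\theta_j=\pi_j(\pi_jS_j\theta_j-m)/G=O(1)$. Lemma~\ref{lem:exp} and $m(\theta^*)=\eps/\sqrt{J_L}$ then give $\MSD_k(\theta(i))=\eps/\sqrt{J_L}+O(\eps^2)$ for all large $i$. For $\eps=0$, Lemma~\ref{lem:exp} gives $\MSD_k(\theta(i))=O(\|\theta(i)\|)\to0$. In both cases \eqref{eq:main2} follows. \hfill$\square$

\end{document}
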